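# A short proof of convergence for variational Monte Carlo and scale-invariant pre-training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Abrahamsen, Ding, Goldshlager and Lin for variational Monte Carlo (VMC), with the same algorithm, hypotheses and rate. One algebraic identity for the Rayleigh quotient replaces both the derivation of the gradient and the estimate of the Hessian. Writing the gradient estimator as an average over pairs of samples gives its mean and variance together. The same two steps prove convergence of scale-invariant pre-training. We also correct the initial-value terms in the two original statements.

## 1. Introduction

Variational Monte Carlo approximates the ground state of a quantum system by minimizing the energy of a parameterized wave function [2], often a neural network [3]. The norm of this function is unknown, and the sampling distribution changes with the parameters. Abrahamsen, Ding, Goldshlager and Lin [1] showed that, under scale-invariant moment bounds, VMC nevertheless approaches stationarity at the usual rate of nonconvex stochastic gradient descent (SGD).

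Their proof prepares the standard SGD argument with four calculations. They derive the gradient by differentiating the sampling density and the local energy. They check that its estimator is unbiased. They bound the Hessian of the energy by splitting it into four groups of integrals. Finally, they bound the variance by expanding the square of a double sum and counting coincident indices.

We replace these calculations by two observations.

1. An energy *difference* has an exact expression, (1) below. Inserting the increment of the wave function gives the gradient together with a uniform quadratic remainder. We never differentiate an integral, form the Hessian of the energy, or prove a Lipschitz bound for its gradient.
2. The estimator is an average over pairs of samples. By convexity, its variance is at most that of an average over *disjoint* pairs, which are independent. No cross terms arise.

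The proof of the main theorem is in Appendices A and B. No result from the literature on VMC or SGD is used as an input.

### 1.1. Related works

#### 1.1.1. Origins of the ingredients

The tools are classical, and our contribution is their use to shorten the proof. Identity (1), applied to a linearized wave function, underlies the linear method [5]. Webber and Lindsey [6] expand the energy with the same shifted Hamiltonian to obtain gradient and Hessian formulas for locally analytic families. We apply the identity to the actual increment, which lets the moment bounds control the remainder uniformly. Our bound on the growth of the norm along a step is a variant of [1, Lemma E.1].

Averaging over disjoint pairs is Hoeffding's device for U-statistics [7, Section 5]. The sample covariance is a standard U-statistic, and Zhou et al. [8] use this structure for policy gradients. The final telescoping step is the usual one [4], and is shared with [1].

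#### 1.1.2. Other convergence analyses

Li, Chen, Chen and Wen [9] allow Markov chain sampling, but require a sub-exponential local energy and a bounded logarithmic derivative. Wang and Liu [10] analyze a preconditioned method and assume that the gradient is Lipschitz. Grohs and Nobile [11] show that the moment hypotheses of [1] fail generically for broad Slater–Jastrow classes, and prove convergence of a clipped algorithm under weaker moments. For the unmodified algorithm under the hypotheses below, the proof in [1] is the only earlier one we know.

## 2. Variational Monte Carlo

Let $H$ be a symmetric operator on the real space $\mathscr L^2(\Omega)$, for example with $\Omega=\mathbb R^{3N}$. Let $\psi_\theta$, $\theta\in\mathbb R^d$, be nonzero functions in its domain. The sampling density $p_\theta$ and the local energy $\mathcal E_\theta$ satisfy
$$p_\theta=\psi_\theta^2/\|\psi_\theta\|^2,\qquad H\psi_\theta=\mathcal E_\theta\psi_\theta .$$
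As in [1], $\psi_\theta(x)$ and $\mathcal E_\theta(x)$ are smooth in $\theta$ for each $x$. The symbols $\nabla$ and $\nabla^2$ denote the gradient and Hessian in $\theta$.

**Problem 2.1 (VMC).** Using independent samples from $p_\theta$, minimize
$$L(\theta)=\frac{\langle\psi_\theta,H\psi_\theta\rangle}{\|\psi_\theta\|^2}=\mathbb E_{X\sim p_\theta}\,\mathcal E_\theta(X).$$

Given $\theta$ and $h$, put $\psi=\psi_\theta$, $\delta=\psi_{\theta+h}-\psi_\theta$ and $A=H-L(\theta)$. Since $A$ is symmetric and $\langle\psi,A\psi\rangle=0$,
$$L(\theta+h)-L(\theta)=\frac{\langle\psi+\delta,A(\psi+\delta)\rangle}{\|\psi+\delta\|^2}=\frac{2\langle A\psi,\delta\rangle+\langle\delta,A\delta\rangle}{\|\psi+\delta\|^2}.\tag{1}$$

We write $\|\cdot\|_{q,p_\theta}$ for the $\mathscr L^q$ norm under $p_\theta$, and keep two conventions implicit in [1]. Nodal sets are neglected, so that $\|f/\psi_\theta\|_{2,p_\theta}=\|f\|/\|\psi_\theta\|$. Also, $\|\psi_\theta\|$, which [1] differentiates, is taken to be bounded on line segments. Appendix D checks that neither convention adds a hypothesis.

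## 3. Supervised pre-training

Before the energy is minimized, $\psi_\theta$ is commonly fitted to a target $\varphi$. The following scale-invariant formulation is from [1].

**Problem 3.1 (Pre-training).** Let $\rho$ be a probability measure, and let $\psi_\theta\in\mathscr L^2(\rho)$ be nonzero and pointwise smooth in $\theta$. Using independent samples from $\rho$, minimize
$$L(\theta)=-\langle\varphi,\psi_\theta\rangle_\rho/\|\psi_\theta\|_\rho .$$

In both problems the initial parameter $\theta_0$ is fixed, and we set
$$\Delta=L(\theta_0)-\inf_\theta L(\theta).$$

## 4. Theoretical results

### 4.1. Convergence result for VMC

The next lemma, proved in Appendix A, handles the gradient estimators of both problems.

**Lemma 4.1.** *Let $X_1,\dots,X_n$ be i.i.d. with $n\ge2$. Let $k$ be an $\mathbb R^d$-valued function, not necessarily symmetric, with $\mathbb E|k(X_1,X_2)|^2\le\sigma^2$. Then the pair average*
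$$U=\frac1{n(n-1)}\sum_{i\ne j}k(X_i,X_j)$$
*has mean $g=\mathbb E\,k(X_1,X_2)$ and satisfies $\mathbb E|U|^2\le|g|^2+3\sigma^2/n$.*

**Algorithm 1 (VMC).** Fix a batch size $n\ge2$ and learning rates $\eta_m>0$. For $m=0,1,\dots$:

1. Draw fresh independent samples $X_1,\dots,X_n\sim p_{\theta_m}$.
2. With $\hat L=\frac1n\sum_j\mathcal E_{\theta_m}(X_j)$, compute
$$G_m=\frac2{n-1}\sum_{i=1}^n\big(\mathcal E_{\theta_m}(X_i)-\hat L\big)\frac{\nabla\psi_{\theta_m}(X_i)}{\psi_{\theta_m}(X_i)}.$$
3. Set $\theta_{m+1}=\theta_m-\eta_mG_m$.

The hypothesis is [1, Condition 4.2].

**Condition 4.2.** A single constant $C_\psi$ bounds the following quantities for all $\theta$:

- (Value) $\|H\psi_\theta/\psi_\theta\|_{4,p_\theta}$;
- (Gradient) $\|\nabla(H\psi_\theta)/\psi_\theta\|_{2,p_\theta}$ and $\|\nabla\psi_\theta/\psi_\theta\|_{4,p_\theta}$;
- (Hessian) $\|\nabla^2\psi_\theta/\psi_\theta\|_{2,p_\theta}$.

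**Theorem 4.3.** *Assume Condition 4.2. There is $C>0$, depending on $C_\psi$ alone, such that if all $\eta_m<1/C$, then for every $M$ the iterates of Algorithm 1 satisfy*
$$\sum_{m=0}^M\eta_m\,\mathbb E|\nabla L(\theta_m)|^2\le2\Delta+C\sum_{m=0}^M\frac{\eta_m^2}{n}.\tag{2}$$
*Moreover, $\Delta\le2C_\psi$.*

This is [1, Theorem 4.3], which is printed with $L(\theta_0)$ in place of $\Delta$. The printed form tacitly takes $L\ge0$. In that case $\Delta\le L(\theta_0)$, so it follows from (2). One can always arrange $L\ge0$ by adding a constant to $H$, which does not change the iterates. Without such a normalization the printed form is false: for $H=-I$ and $\psi_\theta$ independent of $\theta$, its left side is zero, while its right side is negative for small learning rates.

The rates of [1, Corollary 4.4] follow.

**Corollary 4.4.** *Assume Condition 4.2.*

- *If $\eta_m=\eta=\min\{1,n\epsilon^2\}/(2C)$ and $M\ge4\Delta/(\eta\epsilon^2)$, then $\min_{m\le M}\mathbb E|\nabla L(\theta_m)|\le\epsilon$. For $n\le\epsilon^{-2}$, this takes $O(1/(n\epsilon^4))$ steps.*
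- *If $\eta_m=c\sqrt{n/(m+1)}<1/C$, then $\min_{m\le M}\mathbb E|\nabla L(\theta_m)|=O((nM)^{-1/4})$, with a constant depending on $c$ and $C_\psi$.*

Appendix B proves the theorem and the corollary.

### 4.2. Scale-invariant supervised pre-training

Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the empirical inner product and norm of the current batch.

**Algorithm 2 (Pre-training).** Fix $n\ge2$ and $\eta_m>0$. For $m=0,1,\dots$:

1. Form an estimate $\tilde Z_m$ of $\|\psi_{\theta_m}\|_\rho$.
2. Draw i.i.d. samples $X_1,\dots,X_n\sim\rho$, independently of the past and of $\tilde Z_m$.
3. With $\psi=\psi_{\theta_m}$, compute
$$G_m=\frac1{\tilde Z_m^3(n-1)}\sum_{i=1}^n\big(\langle\varphi,\psi\rangle_n\,\psi(X_i)-\|\psi\|_n^2\,\varphi(X_i)\big)\nabla\psi(X_i).$$
4. Set $\theta_{m+1}=\theta_m-\eta_mG_m$.

**Condition 4.5.** For all $\theta$, the $\mathscr L^4(\rho)$ norms of $\psi_\theta$, $\nabla\psi_\theta$ and $\nabla^2\psi_\theta$ are at most $C_\psi\|\psi_\theta\|_\rho$.

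**Theorem 4.6.** *Assume Condition 4.5, $|\varphi|\le C_\varphi$, and $C_r^{-1}\le\|\psi_{\theta_m}\|_\rho/\tilde Z_m\le C_r$ almost surely for all $m$. There is $C>0$, depending only on $C_\psi,C_\varphi,C_r$, such that if all $\eta_m<1/C$, then for every $M$ the iterates of Algorithm 2 satisfy*
$$\sum_{m=0}^M\eta_m\,\mathbb E|\nabla L(\theta_m)|^2\le2C_r^3\Delta+C\sum_{m=0}^M\frac{\eta_m^2}{n}.$$

The first term is printed as $2C_r^2L(\theta_0)$ in [1, Theorem 4.9]. Appendix C proves the theorem and shows that the exponent $2$ is false in general, even with $\Delta$ in place of $L(\theta_0)$.

## 5. Conclusion

Both convergence theorems follow from a first-order expansion of the loss and a bound on pair averages. The proof also separates the roles of the hypotheses. The expansion uses only second moments, and the fourth moments serve only to make the pair kernel square integrable. Theorem 4.3 therefore remains valid with second moments throughout Condition 4.2 if the kernel (B.4) has a uniformly bounded second moment, with $C$ then depending on that bound as well.

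## Appendix A. Proof of Lemma 4.1

Let $q=\lfloor n/2\rfloor\ge n/3$. For a permutation $\pi$ of $\{1,\dots,n\}$, set
$$U_\pi=\frac1q\sum_{l=1}^qk\big(X_{\pi(2l-1)},X_{\pi(2l)}\big).$$
The $q$ summands are i.i.d., so $\mathbb EU_\pi=g$ and $\mathbb E|U_\pi|^2\le|g|^2+\sigma^2/q$. By symmetry, $U$ is the average of $U_\pi$ over all $\pi$. The lemma follows from the convexity of $|\cdot|^2$. ∎

## Appendix B. Proof of Theorem 4.3

Let $K=\max\{1,C_\psi\}$. Constants implied by $O(\cdot)$ depend only on $K$. Since $\|\cdot\|_{2,p_\theta}\le\|\cdot\|_{4,p_\theta}$, Condition 4.2 gives $|L|\le C_\psi$ and, for all $\theta$,
$$\|H\psi_\theta\|,\ \ \|\nabla(H\psi_\theta)\|,\ \ \|\nabla\psi_\theta\|,\ \ \|\nabla^2\psi_\theta\|\ \le\ K\|\psi_\theta\|.\tag{B.1}$$

**Lemma B.1.** *Let $g=2\langle(H-L(\theta))\psi_\theta,\nabla\psi_\theta\rangle/\|\psi_\theta\|^2$. There is $B>0$, depending only on $K$, such that for all $\theta$ and $h$,*
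$$|L(\theta+h)-L(\theta)-g\cdot h|\le B|h|^2.\tag{B.2}$$
*In particular, $L$ is differentiable and $\nabla L(\theta)=g$.*

*Proof.* Fix $\theta$ and use the notation of (1). Multiply the whole family by a constant so that $\|\psi\|=1$. This changes neither $L$, nor $g$, nor (B.1). Now $\|A\psi\|\le2K$ and $|g|\le4K^2$. If $4K|h|>1$, the left side of (B.2) is at most $2K+4K^2|h|\le48K^3|h|^2$. So assume $4K|h|\le1$.

Let $S=\sup_{0\le t\le1}\|\psi_{\theta+th}\|$. Pointwise in $x$,
$$\psi_{\theta+th}=\psi+\int_0^th\cdot\nabla\psi_{\theta+sh}\,ds,\qquad \delta-h\cdot\nabla\psi=\int_0^1(1-s)\,h^{\mathsf T}\nabla^2\psi_{\theta+sh}\,h\,ds .$$
The first formula also holds with $H\psi$ in place of $\psi$. Take norms, using Minkowski's inequality and (B.1). We get $S\le1+K|h|S$, hence $S\le2$, and then
$$\|\delta\|,\ \|H\delta\|\le2K|h|\le\tfrac12,\qquad\|\delta-h\cdot\nabla\psi\|\le K|h|^2.\tag{B.3}$$
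Thus $2\langle A\psi,\delta\rangle=g\cdot h+O(|h|^2)$ and $\langle\delta,A\delta\rangle=O(|h|^2)$. Also $\|\psi+\delta\|^{-2}=1+O(|h|)$, because $\|\psi+\delta\|$ differs from $1$ by at most $2K|h|\le\frac12$. Identity (1) becomes
$$L(\theta+h)-L(\theta)=\big(g\cdot h+O(|h|^2)\big)\big(1+O(|h|)\big)=g\cdot h+O(|h|^2).\qquad∎$$

*Proof of Theorem 4.3.* Let $\mathbb E_m$ denote expectation given everything before the $m$-th batch, and write $\theta=\theta_m$ and $g_m=\nabla L(\theta_m)$. Since $\mathcal E_\theta(X_i)-\hat L=\frac1n\sum_{j\ne i}\big(\mathcal E_\theta(X_i)-\mathcal E_\theta(X_j)\big)$, the estimator $G_m$ is the pair average of
$$k(x,y)=2\big(\mathcal E_\theta(x)-\mathcal E_\theta(y)\big)\frac{\nabla\psi_\theta(x)}{\psi_\theta(x)}.\tag{B.4}$$
Averaging over $y$ replaces $\mathcal E_\theta(y)$ by $L(\theta)$, so $k$ has mean $g_m$ by Lemma B.1. By Hölder's inequality and the two fourth-moment bounds, its $\mathscr L^2$ norm is at most $2\cdot2K\cdot K$. Lemma 4.1 gives
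$$\mathbb E_mG_m=g_m,\qquad\mathbb E_m|G_m|^2\le|g_m|^2+V/n,\qquad V=48K^4.$$
Now (B.2) with $h=-\eta_mG_m$ yields
$$\mathbb E_mL(\theta_{m+1})\le L(\theta_m)-\eta_m(1-B\eta_m)|g_m|^2+BV\eta_m^2/n .$$
If $B\eta_m\le\frac12$, it follows that
$$\eta_m|g_m|^2\le2\big(L(\theta_m)-\mathbb E_mL(\theta_{m+1})\big)+2BV\eta_m^2/n.\tag{B.5}$$
Choose $C=2BV\ge2B$. Taking expectations and summing over $0\le m\le M$ proves (2). Finally, $\Delta\le2C_\psi$ because $|L|\le C_\psi$. ∎

*Proof of Corollary 4.4.* By Jensen's inequality it suffices to bound $\min_m\mathbb E|g_m|^2$. In the first case, (2) bounds it by $2\Delta/(\eta(M+1))+C\eta/n\le\epsilon^2$.

In the second case, sum (B.5) only over $\lceil M/2\rceil\le m\le M$. On this range $\sum\eta_m\ge\frac c2\sqrt{nM}$ and $\sum\eta_m^2/n\le c^2$. The minimum is therefore at most $2(4C_\psi+Cc^2)/(c\sqrt{nM})$. ∎

## Appendix C. Proof of Theorem 4.6

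Let $K=\max\{1,C_\psi,C_\varphi\}$, and take all norms and inner products with respect to $\rho$. At a fixed $\theta$, rescale the family and the norm estimate by a common constant so that $\psi=\psi_\theta$ has norm $1$. Put
$$g=\langle\varphi,\psi\rangle\langle\psi,\nabla\psi\rangle-\langle\varphi,\nabla\psi\rangle .$$

We first check (B.2). Since $|L|\le K$ and $|g|\le2K^2$, we may again assume $4K|h|\le1$. The bounds on $\delta$ and $\delta-h\cdot\nabla\psi$ in (B.3) used only $\|\nabla\psi_\theta\|,\|\nabla^2\psi_\theta\|\le K\|\psi_\theta\|$, so they still hold. As $\|\psi+\delta\|^2=1+2\langle\psi,\delta\rangle+\|\delta\|^2\ge\frac14$,
$$L(\theta+h)=-\langle\varphi,\psi+\delta\rangle\big(1-\langle\psi,\delta\rangle+O(|h|^2)\big)=L(\theta)+g\cdot h+O(|h|^2).$$

Next, consider the kernel
$$k(x,y)=\big(\varphi(y)\psi(x)-\varphi(x)\psi(y)\big)\,\psi(y)\,\nabla\psi(x).$$
It has mean $g$, and by Hölder's inequality its $\mathscr L^2$ norm is at most $K(K^2+K^3)\le2K^4$. Since $k(x,x)=0$, Algorithm 2 reads $\theta_{m+1}=\theta_m-\tau_mU_m$, where $U_m$ is the pair average of $k$ at $\theta_m$ and
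$$\tau_m=\eta_m\big(\|\psi_{\theta_m}\|/\tilde Z_m\big)^3\in[C_r^{-3}\eta_m,\ C_r^3\eta_m].$$
The step $\tau_m$ is fixed before the batch is drawn. Hence (B.5) holds with $\tau_m$ in place of $\eta_m$ and $V=12K^8$, provided $B\tau_m\le\frac12$. Bound $\tau_m$ from below on the left and from above on the right, take expectations, and sum. This proves the theorem with $C=2BVC_r^9$. ∎

**Remark C.1 (The exponent of $C_r$).** Let $\rho$ be uniform on two points, $\psi_\theta=\sqrt2(\cos\theta,\sin\theta)$ and $\varphi=(\sqrt2,0)$, so that $L=-\cos\theta$. Take $n=2$, $\theta_0=\pi/2$, $\tilde Z_m=C_r=3$ and $\eta_m=\epsilon/(m+1)$ with $\epsilon$ small. Then $U_m=2\xi_m\sin\theta_m$, where the $\xi_m$ are independent fair bits recording whether the two samples differ. Almost surely $\sum\eta_m\xi_m=\infty$, so $\theta_m\downarrow0$. Taking expectations in the two-sided bound (B.2) and summing gives
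$$\sum_{m\ge0}\eta_m\,\mathbb E|\nabla L(\theta_m)|^2=27+O(\epsilon^2).$$
A bound with leading term $2C_r^2\Delta$ would make this at most $18+O(\epsilon^2)$.

## Appendix D. The conventions of Section 2

This appendix justifies two points that [1] takes for granted. Fix $\theta$ and $h$ with $4K|h|\le1$, and write $\psi_t=\psi_{\theta+th}$ for $t\in\mathbb R$.

*Nodal sets.* The functions $H\psi$ and $A\psi$ vanish where $\psi$ does, so nodal sets do not affect $L$ or $g$. For fixed $x$, Rolle's theorem shows that all $t$-derivatives of $\psi_t(x)$ and $H\psi_t(x)$ vanish at each non-isolated zero of $t\mapsto\psi_t(x)$. The isolated zeros are countable. By Fubini's theorem, for almost every $t$ these derivatives vanish almost everywhere on $\{\psi_t=0\}$. This suffices, because the proof of (B.3) uses their norms only under an integral in $t$.

*Local boundedness of $N(t)=\|\psi_t\|$.* The argument for $S\le2$ shows the following: if $N$ is bounded on an interval $J$ of length at most $1$, then $\sup_JN\le2N(s)$ for every $s\in J$.

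Let $F$ be the closed set of points near which $N$ is unbounded, and suppose $F\ne\emptyset$. The function $N$ is finite and, by Fatou's lemma, lower semicontinuous. Baire's theorem gives a number $R$ and an open interval $I$ of length at most $1$ that meets $F$, with $N\le R$ on $I\cap F$.

Given $t\in I\setminus F$, choose $a\in I\cap F$ with no point of $F$ strictly between $a$ and $t$. Since $N$ is bounded on compact intervals that avoid $F$, we have $N\le2N(t)$ strictly between $a$ and $t$. So $N$ is bounded on the closed interval between them, and therefore $N(t)\le2N(a)\le2R$. Thus $N$ is bounded on $I$, which contradicts $I\cap F\ne\emptyset$. ∎
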